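# The Price of Maximizing the Margin in Vector-Valued Support Vector Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schölkopf, Smola, Williamson and Bartlett defined a margin for functions between normed spaces and proposed it as a guide to Support Vector regression with $N$ outputs. One can maximize this margin exactly, using the operator norm, or maximize a lower bound on it, using the Hilbert–Schmidt norm. We show that the second choice is minimax optimal for every output norm, in suitable coordinates, whereas the first can be far worse.

We consider hard tubes without offset and noise of at most half the tube radius. A test error is a miss by more than a fixed multiple $t>1$ of that radius. Let $\kappa$ be the squared ratio of data diameter to margin, assumed larger than a constant, and put $d=N\kappa$. For $N\ge2$ and $\ell\ge d\ln d$ examples, the minimax error has order $d/\ell$. The worst-case error of exact margin maximization has order $(d/\ell)\ln(3\ell/d)$ for Euclidean outputs, and $\min\{1,(d/\ell)(N+\ln(3\ell/d))\}$ for the worst output norm. The lower bounds hold for every maximal margin solution, already for targets of rank one.

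## 1 Introduction

Support Vector (SV) regression fits a tube to the data and, among all tubes that fit, selects the flattest (Vapnik, 1995). Schölkopf et al. (1998, section 6) explained flatness as a large margin. For a function $f$ between normed spaces $E$ and $F$, they defined

$$m_\varepsilon(f)=\inf\{\|x-x'\|_E:\ \|f(x)-f(x')\|_F\ge2\varepsilon\}.$$

For $f(x)=Wx$, their Example 11 bounds this from below by $2\varepsilon$ divided by any compatible matrix norm of $W$. Equality holds for the induced norm, which we write $\|W\|$. The Hilbert–Schmidt norm gives only an inequality. It is natural to ask whether an algorithm that uses the equality learns better. We show that it never improves the worst-case rate, and we determine how much it can lose.

Throughout, $E$ is an infinite-dimensional separable Hilbert space, such as the feature space of a kernel, and $F$ is a normed space of dimension $N$. Hilbert space norms are written $|\cdot|$. We rescale so that the inputs lie in the unit ball and $\varepsilon=1$, and we omit the offset. Given iid data $(x_1,y_1),\dots,(x_\ell,y_\ell)$, call $W$ *consistent* if

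$$\|Wx_i-y_i\|_F\le1\qquad(i=1,\dots,\ell).\tag{1}$$

We compare two algorithms, which coincide for $N=1$.

- **MM-SVR** maximizes the margin, i.e. it minimizes $\|W\|$ subject to (1).
- **HS-SVR** minimizes $\|W\|_{HS}$ subject to (1). The dot product on $F$ needed for this is specified in section 2. For Euclidean $F$ it is the given one.

Let $\mathcal P(F,\kappa)$ be the set of distributions for which some target $W^*$ satisfies

$$\|W^*\|^2\le\kappa,\qquad |x|\le1\ \text{ and }\ \|W^*x-y\|_F\le\tfrac12\quad\text{almost surely}.\tag{2}$$

The target thus has margin at least $2/\sqrt\kappa$. We assume $\kappa\ge1$ and put $d=N\kappa$. We fix a tolerance $t>1$ and define the risk

$$R[f]=P\{\|f(x)-y\|_F>t\}.$$

The letter $c$ denotes positive constants that depend only on $t$ and may change between occurrences. MM-SVR can have several solutions, so we write $R^-_{MM}$ and $R^+_{MM}$ for the infimum and the supremum of their risks. Table 1 summarizes the results.

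| algorithm | output norm | worst-case expected risk |
|---|---|---|
| best possible | any | $d/\ell$ |
| HS-SVR | any | $d/\ell$ |
| MM-SVR | Euclidean | $(d/\ell)\ln(3\ell/d)$ |
| MM-SVR | worst of dimension $N$ | $\min\{1,(d/\ell)(N+\ln(3\ell/d))\}$ |

**Table 1** Rates over $\mathcal P(F,\kappa)$, tight up to factors depending only on $t$, for $N\ge2$, $\kappa\ge\kappa_0(t)$ and $\ell\ge d\ln d$. The last two rows hold for both $R^-_{MM}$ and $R^+_{MM}$.

Some dependence on $N$ is known to be unavoidable. Vardi et al. (2022) gave lower bounds that grow with the width for networks of bounded spectral norm. Raman et al. (2024) showed that the operator norm ball between infinite-dimensional Hilbert spaces is not learnable.

The work closest to ours concerns empirical risk minimization with convex losses. Feldman (2016) showed that some minimizers need a sample size linear in the dimension, and Burla and Livni (2026) obtained this for a unique minimizer. For predictors with $N$ outputs, Schliserman and Koren (2024), improving on Magen and Shamir (2023), constructed a loss and a unit Hilbert–Schmidt ball, centered at a nonzero matrix, in which some minimizer has excess risk $\tilde\Omega(\sqrt{N/\ell})$. This matches an upper bound of Maurer (2016).

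These constructions do not settle our question, because maximizing the margin is itself a rule for choosing among the minimizers. For $N=1$ it chooses well enough to attain the optimal rate. We have to make *this rule* choose badly, with a norm as the loss and without a reference matrix.

We first show that HS-SVR is optimal (section 2) and bound the risk of MM-SVR from above (section 3). Section 4 contains the main tool: a few noisy examples can make MM-SVR optimize any prescribed linear functional. We apply it to Euclidean outputs in section 5 and construct the worst norm in section 6. A discussion closes the paper.

## 2 Hilbert–Schmidt Regression Is Optimal

By John's theorem, $F$ carries a dot product for which there are vectors $u_j$ and weights $\mu_j>0$ with

$$|u_j|=1,\qquad |(u_j\cdot z)|\le\|z\|_F\le|z|\ \text{ for all }z,\qquad \sum_j\mu_ju_ju_j^\top=I.\tag{3}$$

These conditions characterize the dot product whose unit ball is the ellipsoid of largest volume inside the unit ball of $F$ (John, 1948; Ball, 1992). HS-SVR uses this dot product. Taking traces gives $\sum_j\mu_j=N$, and hence

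$$\|W\|^2\le\|W\|_{HS}^2=\sum_j\mu_j|W^\top u_j|^2\le N\|W\|^2.\tag{4}$$

The upper bound follows the classical leave-one-out argument for optimal hyperplanes (Vapnik and Chervonenkis, 1974).

**Proposition 1** *Under (2), the solution $\hat W$ of HS-SVR satisfies*

$$\mathbf E\,R[\hat W]\le\frac{\|W^*\|_{HS}^2}{(t-1)(\ell+1)}\le\frac{d}{(t-1)(\ell+1)}.$$

**Proof** Draw $\ell+1$ examples and put $g_i(W)=\|Wx_i-y_i\|_F-1$. Let $W_0$ be the solution on all of them, and $W_i$ the solution without example $i$. Since $W^*$ is strictly feasible, there are multipliers $\alpha_i\ge0$ such that $W_0$ minimizes the Lagrangian

$$\tfrac12\|W\|_{HS}^2+\sum_i\alpha_ig_i(W),$$

with minimal value $\frac12\|W_0\|_{HS}^2$. Evaluating it at $W^*$, where $g_i\le-\frac12$, gives $\sum_i\alpha_i\le\|W^*\|_{HS}^2$.

Put $D_i=\|W_i-W_0\|_{HS}$. Strong convexity of the Lagrangian yields

$$\tfrac12\|W_0\|_{HS}^2+\tfrac12D_i^2\le\tfrac12\|W_i\|_{HS}^2+\alpha_ig_i(W_i).$$

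Also, $W_i$ is the point of least norm in a convex set containing $W_0$, so $\|W_0\|_{HS}^2\ge\|W_i\|_{HS}^2+D_i^2$. Thus $D_i^2\le\alpha_ig_i(W_i)$. By (4), $g_i(W_i)\le g_i(W_0)+D_i\le D_i$.

A leave-one-out error means $g_i(W_i)>t-1$, and therefore forces $\alpha_i\ge g_i(W_i)>t-1$. There are at most $\|W^*\|_{HS}^2/(t-1)$ such indices. Their expected fraction is $\mathbf E\,R[\hat W]$. ∎

No choice of output norm makes the problem easier. To see this, we combine the lemma of Dvoretzky and Rogers (1950) with the usual argument about unseen points (Ehrenfeucht et al., 1989).

**Proposition 2** *Let $\kappa\ge4t^2$. For every $F$, every $\ell$ and every learning algorithm, some distribution in $\mathcal P(F,\kappa)$ gives expected risk at least $c\min\{1,d/\ell\}$.*

**Proof** Put $n=\lceil N/2\rceil$. We construct orthonormal $f_1,\dots,f_n$ with $\|f_j\|_F\ge1/\sqrt2$. Let $Q$ project onto the orthogonal complement of $f_1,\dots,f_{j-1}$. Then $\sum_i\mu_i|Qu_i|^2=N-j+1\ge N/2$, so $|Qu_i|^2\ge\frac12$ for some $i$. The vector $f_j=Qu_i/|Qu_i|$ satisfies $\|f_j\|_F\ge(u_i\cdot f_j)=|Qu_i|$.

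Put $k=\lfloor\kappa/(4t^2)\rfloor$ and take orthonormal inputs $e_{ji}$, $j\le n$, $i\le k$. Set $W^*e_{ji}=\pm2tf_j$ with independent fair signs, and $W^*=0$ on the orthogonal complement. Then $\|W^*\|^2\le4t^2k\le\kappa$. Give each example $(e_{ji},W^*e_{ji})$ mass $p=\min\{1/(2\ell),1/(nk)\}$, and put the rest at $(0,0)$.

Each $e_{ji}$ is absent from the sample with probability at least $\frac12$. Its two possible outputs are more than $2t$ apart, so the algorithm then errs on it with probability at least $\frac12$. Averaged over the signs, the expected risk is at least $nkp/4$. ∎

## 3 An Upper Bound for Maximal Margin Regression

Since $W^*$ is consistent, every solution of MM-SVR lies in $\mathcal W=\{W:\|W\|^2\le\kappa\}$. We bound the risk of all consistent members of $\mathcal W$. The proof uses Gaussian perturbations, as in Langford and Shawe-Taylor (2002), and random projections, as in Arriaga and Vempala (2006) and Grønlund et al. (2020). Each contributes a logarithm, and the two logarithms add rather than multiply.

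**Proposition 3** *Suppose (2) holds and $\ell\ge d$.*

*(i) For every $F$, $\ \mathbf E\,R^+_{MM}\le c\,(d/\ell)(N+\ln(3\ell/d))$.*

*(ii) For Euclidean $F$, $\ \mathbf E\,R^+_{MM}\le c\,(d/\ell)\ln(3\ell/d)$.*

**Proof** Fix $2\ell$ examples. Say that $T\subset\{1,\dots,2\ell\}$ *imitates* $W$ if, for all but at most $2d$ indices,

$$\|Wx_i-y_i\|_F\le1\Rightarrow i\notin T,\qquad \|Wx_i-y_i\|_F>t\Rightarrow i\in T.$$

We first construct a random set $T$ that imitates each fixed $W\in\mathcal W$ with a probability that is not too small. Put $\gamma=(t-1)/4$ and $u^2=2\ln(4\ell/d)$.

**Projection.** In case (i), let $m=N$, let $\Pi$ be the identity, and let $\|\cdot\|_*=\|\cdot\|_F$. In case (ii), let $m=\lceil8t^2\gamma^{-2}\ln(16\ell/d)\rceil$, let $\Pi$ be an $m\times N$ matrix with independent $\mathcal N(0,1/m)$ entries, and let $\|\cdot\|_*=|\cdot|$. In both cases, the following hold together with probability at least $\frac12$:

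(a) $\|\Pi W\|_{HS}^2\le4d$;

(b) for all but at most $d$ indices, $\|\Pi(Wx_i-y_i)\|_*$ lies within a factor $1\pm\gamma/t$ of $\|Wx_i-y_i\|_F$.

In case (i) this follows from (4). In case (ii), $\mathbf E\|\Pi W\|_{HS}^2\le d$. By the $\chi^2$ tail bound, a given index violates (b) with probability at most $2\exp(-m\gamma^2/(8t^2))\le d/(8\ell)$. By Markov's inequality, (a) and (b) each fail with probability at most $\frac14$.

**Perturbation.** Let $Z$ be an independent random operator from the span of the $x_i$ to $\mathbf R^m$, with independent $\mathcal N(0,\tau^2)$ entries in orthonormal bases, where $\tau=\gamma/(\sqrt m+u)$. Gaussian concentration gives $P\{|Zx_i|>\gamma\}\le\exp(-u^2/2)=d/(4\ell)$.

Let $\mathcal K$ be the set of operators whose value has length greater than $\gamma$ at no more than $d$ of the $x_i$. It is symmetric, and $P\{Z\in\mathcal K\}\ge\frac12$. Hence, for any $A$,

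$$P\{Z\in A+\mathcal K\}=e^{-\|A\|_{HS}^2/(2\tau^2)}\,\mathbf E\Big[1_{\mathcal K}(Z)\cosh\frac{\langle Z,A\rangle_{HS}}{\tau^2}\Big]\ge\tfrac12e^{-\|A\|_{HS}^2/(2\tau^2)}.$$

Define $T=\{i:\|Zx_i-\Pi y_i\|_*>1+2\gamma\}$, and let $A$ be the restriction of $\Pi W$ to the span. If (b) holds and $Z\in A+\mathcal K$, then $T$ imitates $W$, because $1+2\gamma=t-2\gamma$. Using (a), we obtain

$$P\{T\text{ imitates }W\}\ge e^{-H},\qquad H=\ln4+4d(m+u^2)/\gamma^2.\tag{5}$$

**Symmetrization.** Let $s\ge8d$ and draw a second sample of size $\ell$. Let $\mathcal E$ be the event that some $W\in\mathcal W$ is consistent with the first sample and makes at least $s$ errors on the second. By Chebyshev's inequality, $P\{R^+_{MM}>2s/\ell\}\le2P(\mathcal E)$.

Condition on the $2\ell$ examples. Swap the $i$-th members of the two samples with probability $\frac12$, independently for each $i$ and independently of $T$. Suppose $T$ imitates a witness of $\mathcal E$. Then $T$ has at most $s/4$ members in the first sample and at least $3s/4$ in the second. So $|T|\ge3s/4$, and the second count exceeds the first by at least $|T|/2$.

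For fixed $T$, this excess is a sum of at most $|T|$ independent signs. Hoeffding's inequality bounds the probability of the outcome just described by $\exp(-3s/32)$. By (5) and Fubini's theorem, $P(\mathcal E)e^{-H}\le\exp(-3s/32)$. Integrating over $s$ gives $\mathbf E\,R^+_{MM}\le c(H+d)/\ell$, and inserting the two values of $m$ proves both claims. ∎

## 4 Steering the Maximal Margin Solution

Once one output direction has made $\|W\|$ large, the induced norm charges nothing for moderate use of the others. MM-SVR will therefore use them in return for an arbitrarily small gain in margin. We now supply such a gain in a direction of our choice.

Let $G$ be a normed space of dimension $n=N-1\ge1$, and let

$$F=\mathbf R\times G,\qquad\|(a,z)\|_F^2=a^2+\|z\|_G^2.\tag{6}$$

Let $E_1\subset E$ have finite dimension, let $e_0\perp E_1$ be a unit vector, and take the target

$$W^*x=(\sqrt\kappa\,(e_0\cdot x),\,0).\tag{7}$$

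The orthogonal sum of $\mathbf R$ with the John dot product of $G$ satisfies (3) for $F$. Therefore $\|W^*\|^2=\|W^*\|_{HS}^2=\kappa$. The *block* of an operator $W:E\to F$ is the operator $V:E_1\to G$ obtained by restricting its second component to $E_1$.

**Lemma 4 (Steering)** *Let $\kappa\ge16$ and $\gamma>0$, and let $L$ be a linear functional on the operators $E_1\to G$. There are $2n$ "steering examples", satisfying (2) for the target (7), with the following property. Suppose the training set consists of all steering examples and of the examples $(x,0)$, $x\in S$, for some subset $S$ of the unit ball of $E_1$. Then the block $V$ of every solution of MM-SVR satisfies:*

*(i) $\|V\|^2\le\kappa$, and $\|Vx\|_G\le1$ for $x\in S$.*

*(ii) $L(V)\ge L(V^\circ)-\gamma$ for every $V^\circ$ with $\|V^\circ\|^2\le\kappa/4$ and $\|V^\circ x\|_G\le1$ for $x\in S$.*

**Proof** The norm of $G$ is differentiable almost everywhere, and its gradients span the dual space. Indeed, suppose they all annihilate $z_0$. At a point $z$ with gradient $g$ we have $\|z\|_G=g(z-z_0)\le\|z-z_0\|_G$, and letting $z\to z_0$ gives $z_0=0$.

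By homogeneity, we can thus choose $\zeta_1,\dots,\zeta_n$ of norm $\frac12$ whose gradients $g_1,\dots,g_n$ form a basis. Write $L(V)=\sum_jg_j(Vv_j)$ with $v_j\in E_1$. Take orthonormal $b_1,\dots,b_n$ orthogonal to $E_1$ and $e_0$, and put $h_j=b_j-\frac1n\sum_ib_i$. For small $\delta>0$, the steering examples are

$$x_j^\pm=\tfrac12(e_0+h_j)\pm\delta v_j,\qquad y_j^\pm=(\tfrac12\sqrt\kappa,\ \pm\zeta_j).$$

They satisfy (2).

**Ad (i):** The target is consistent, so a solution $W$ has $\|W\|^2\le\kappa$. Both claims follow from $\|Vx\|_G\le\|Wx\|_F$ on $E_1$.

**Ad (ii):** Put $\varphi_j(V)=(1-\|\zeta_j-\delta Vv_j\|_G^2)^{1/2}$, and let $\bar\varphi$ be the average of the $\varphi_j$. Uniformly over $\|V\|^2\le\kappa$,

$$\varphi_j(V)=\frac{\sqrt3}{2}+\frac{\delta}{\sqrt3}\,g_j(Vv_j)+o(\delta)\qquad(\delta\to0).\tag{8}$$

Let $x\mapsto(w\cdot x)$ be the first component of a solution $W$. Reverse the sign of the second component of $y_j^--Wx_j^-$, which preserves its norm, and average the result with $y_j^+-Wx_j^+$. This gives the vector

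$$\big(\tfrac12\sqrt\kappa-\tfrac12(w\cdot(e_0+h_j)),\ \ \zeta_j-\delta Vv_j\big),$$

whose norm is at most 1. Its first component is therefore at most $\varphi_j(V)$. Averaging over $j$ and using $\sum_jh_j=0$, we get

$$\|W\|\ge(w\cdot e_0)\ge\sqrt\kappa-2\bar\varphi(V).\tag{9}$$

Next we build a competitor from $V^\circ$. Let $Q$ be the orthogonal projection onto $E_1$, and set

$$w^\circ=(\sqrt\kappa-2\bar\varphi(V^\circ))e_0-2\sum_j\big(\varphi_j(V^\circ)-\bar\varphi(V^\circ)\big)b_j,\qquad W^\circ x=((w^\circ\cdot x),\,V^\circ Qx).$$

Its residuals on the steering examples are $(\varphi_j(V^\circ),\pm(\zeta_j-\delta V^\circ v_j))$, which have norm 1. On $S$ it takes the values $(0,V^\circ x)$. So $W^\circ$ is consistent.

Since $w^\circ\perp E_1$, we have $\|W^\circ\|\le\max\{|w^\circ|,\|V^\circ\|\}$. This maximum equals $|w^\circ|$, because $|w^\circ|\ge\sqrt\kappa-2\ge\sqrt\kappa/2$. By (8), the coefficients of the $b_j$ are $O(\delta)$, so

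$$\|W\|\le\|W^\circ\|\le\sqrt\kappa-2\bar\varphi(V^\circ)+O(\delta^2).$$

Together with (9), this gives $\bar\varphi(V)\ge\bar\varphi(V^\circ)-O(\delta^2)$. By (8), $L(V)\ge L(V^\circ)-o(1)$, uniformly in $S$, $V$ and $V^\circ$. It remains to choose $\delta$ small enough. ∎

In both applications, the distribution has a few *frequent* examples, which are likely all to be sampled, and many *rare* ones. The functional $L$ is fixed before sampling. It pushes the solution toward large values on the rare examples, and the constraints hold it back on those that were seen.

## 5 Euclidean Outputs

For Euclidean $F$, MM-SVR minimizes the spectral norm. We obtain the logarithm from a coupon collector effect, familiar from lower bounds for badly chosen consistent classifiers (Auer and Ortner, 2007). Lemma 4 makes the bad choice compulsory, in $N-1$ directions at once.

**Proposition 5** *Let $F$ be Euclidean, $N\ge2$, $\kappa\ge272t^2$ and $\ell\ge\max\{d,\,6N\ln(75N)\}$. There is a distribution in $\mathcal P(F,\kappa)$, with the rank one target (7), for which*

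$$\mathbf E\,R^-_{MM}\ge c\,\frac d\ell\ln\frac{3\ell}d .$$

*On the same distribution, HS-SVR has expected risk at most $\kappa/((t-1)\ell)$.*

**Proof** The last statement is Proposition 1. For the first, take $G=\mathbf R^n$ in (6), with orthonormal basis $f_1,\dots,f_n$. Put

$$k=\Big\lfloor\frac{\kappa}{272t^2}\Big\rfloor,\qquad T=\Big\lfloor\sqrt{\ell/(nk)}\Big\rfloor,\qquad M=kT,\qquad p=1-T^{-1/\ell}.$$

Then $T\ge\sqrt{3\ell/d}$ and $(\ln T)/(2\ell)\le p\le(\ln T)/\ell$. Moreover, $nMp\le(\ln T)/T\le\frac12$.

Let $E_1$ have the orthonormal basis $e_j,e_{ji}$ ($1\le j\le n$, $1\le i\le M$), and put $x_{ji}=\frac12(e_j+e_{ji})$. Apply Lemma 4 with $\gamma=1$ and

$$L(V)=\sum_{j,i}z_{ji},\qquad z_{ji}=(f_j\cdot Vx_{ji}).$$

The rare examples $(x_{ji},0)$ have mass $p$ each. The remaining mass is shared equally by $3n$ frequent examples: the steering examples and the $(e_j/2,0)$. The event $\mathcal H$ that all frequent examples are seen fails with probability at most $3n\exp(-\ell/(6n))\le1/25$.

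Let $U_j$ count the unseen points among $x_{j1},\dots,x_{jM}$. Then $\mathbf EU_j=k$. Since $1-2p\le(1-p)^2$, also $\mathbf EU_j^2\le k^2+k$. Hölder's inequality gives $\mathbf E\sqrt{U_j}\ge(\mathbf EU_j)^{3/2}(\mathbf EU_j^2)^{-1/2}\ge\sqrt{k/2}$. By Cauchy–Schwarz,

$$\mathbf E\big[1_{\mathcal H}\sqrt{U_j}\big]\ge\sqrt{k/2}-\sqrt k/5\ge\sqrt k/2.\tag{10}$$

Assume that $\mathcal H$ holds. Define $V^\circ e_j=2f_j$. Define $V^\circ e_{ji}=8t\sqrt{k/U_j}\,f_j$ if $x_{ji}$ is unseen, and $V^\circ e_{ji}=0$ otherwise. This operator satisfies the constraints on the seen points of $E_1$. Its rows have disjoint supports, so $\|V^\circ\|^2\le4+64t^2k\le\kappa/4$. Furthermore,

$$L(V^\circ)-nM=4t\sqrt k\sum_j\sqrt{U_j}.\tag{11}$$

Among the solutions of MM-SVR, take one for which the number $B$ of pairs with $z_{ji}>t$ is smallest, and let $V$ be its block. Each such pair is an error, so $R^-_{MM}\ge pB$.

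A seen pair has $z_{ji}\le1$. For every pair, the constraint at $e_j/2$ gives $z_{ji}-1\le\frac12(f_j\cdot Ve_{ji})$. Also $\sum_{j,i}(f_j\cdot Ve_{ji})^2\le n\kappa$. Applying Cauchy–Schwarz to the $B$ large terms, we obtain

$$L(V)-nM\le(t-1)\sum_jU_j+\tfrac12\sqrt{n\kappa B}.\tag{12}$$

Combine (11) and (12) by Lemma 4(ii), multiply by $1_{\mathcal H}$ and take expectations. By (10) and Jensen's inequality,

$$\tfrac12\sqrt{n\kappa\,\mathbf E[1_{\mathcal H}B]}\ \ge\ 2tnk-(t-1)nk-1\ \ge\ tnk.$$

Since $\kappa\le544t^2k$, this gives $\mathbf E[1_{\mathcal H}B]\ge nk/136$. Thus $\mathbf E\,R^-_{MM}\ge nk(\ln T)/(272\ell)$, which is the claim. ∎

## 6 A Norm with Quadratic Cost

The term $dN/\ell=N^2\kappa/\ell$ requires each column of the block to record about $N$ bits of information on the sample. Following Feldman (2016), we record the unseen examples in nearly orthogonal codewords. Burla and Livni (2026) showed that an overfitting solution can be made the unique optimum in linear dimension.

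Here there are three further requirements. The loss must be a norm, the errors must exceed an arbitrary tolerance $t$, and about $N\kappa$ codewords must fit into one operator of norm $\sqrt\kappa/2$. We meet them by letting the examples be lines in a finite grid.

Put $r=\lceil3t\rceil+2\ge6$ and $n=N-1$. For $N\ge N_0(t)$, Bertrand's postulate provides a prime $q>r$ with $n/(20r^4)\le q\le n/(10r^4)$. Put $m=n-rq-q$, so that $m\ge8r^4q$.

The grid is $A=\{1,\dots,r\}\times\mathbf Z_q$. Its $q^2$ *lines* are the sets $\lambda=\{(j,b+\sigma j):1\le j\le r\}$ with $b,\sigma\in\mathbf Z_q$, and $\sigma=\sigma(\lambda)$ is the *slope*. Two distinct lines share at most one point. Each point lies on exactly one line of each slope.

For a set $\mathcal U$ of lines, let $\mathcal U(a)\subset\mathbf Z_q$ be the set of slopes of its lines through $a$. Thus

$$\text{for }a\in\lambda:\qquad\sigma(\lambda)\in\mathcal U(a)\iff\lambda\in\mathcal U.\tag{13}$$

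**Lemma 6 (Codewords)** *There are unit vectors $c_{a,s}\in\mathbf R^m$, indexed by $a\in A$ and $s\subset\mathbf Z_q$, such that:*

*(i) The dot product of two vectors with different indices is at most $r^{-2}$ in absolute value.*

*(ii) Let $C_{\mathcal U}$ be the matrix with columns $c_{a,\mathcal U(a)}$, $a\in A$. If the law of a random set $\mathcal U$ is invariant under permutations of the lines, then the spectral norm satisfies $\mathbf E\|C_{\mathcal U}\|^2\le65$.*

**Proof** Choose all entries independently and uniformly from $\{\pm m^{-1/2}\}$. We show that each property fails with probability less than $\frac12$.

**Ad (i):** By Hoeffding's inequality, the failure probability is at most $(rq2^q)^2\exp(-m/(2r^4))\le q^44^qe^{-4q}<\frac12$.

**Ad (ii):** For fixed $\mathcal U$, the matrix $C_{\mathcal U}$ has independent entries and $rq\le m$ columns. Its norm is at most twice the maximum of $(z\cdot C_{\mathcal U}z')$ over $\frac14$-nets of the two unit spheres. These nets can be taken of size at most $9^m$. Hence $P\{\|C_{\mathcal U}\|>8\}\le81^me^{-8m}\le e^{-m}$.

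For $0\le j\le q^2$, let $\beta_j$ be the fraction of the sets $\mathcal U$ of size $j$ with $\|C_{\mathcal U}\|>8$. By Markov's inequality, some $\beta_j$ exceeds $1/(rq)$ with probability at most $rq(q^2+1)e^{-m}<\frac12$. If none does, (ii) follows: an invariant law is uniform given $|\mathcal U|$, and $\|C_{\mathcal U}\|^2\le rq$ always. ∎

Let $G=\mathbf R^A\times\mathbf R^{\mathbf Z_q}\times\mathbf R^m$, which has dimension $n$, and put

$$u_{a,s}=(1_{\{a\}},\,1_s,\,c_{a,s}).$$

Write $\pi_a$ and $\rho_\sigma$ for the coordinate functionals of the first two components, and $\omega_{a,s}$ for the dot product of the third component with $c_{a,s}$.

For each $a$, the convex cone generated by the $u_{a,s}$ is polyhedral. It therefore equals $\{z:\psi(z)\le0\text{ for all }\psi\in\Psi_a\}$ for a finite set $\Psi_a$ of linear functionals, in which we include $0$. Choose $\eta>0$ so small that $\eta|\psi(u_{a,s})|\le1/(4rq)$ for all $a,s$, whenever $\psi$ is some $\rho_\sigma$ or belongs to some $\Psi_{a'}$.

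Define $\|z\|_G$ as the largest absolute value at $z$ of the following functionals:

$$\tfrac12\pi_a+\eta\psi\qquad(a\in A,\ \psi\in\Psi_a),\tag{14}$$

$$\frac1r\sum_{a\in\lambda}\pi_a+\eta\rho_{\sigma(\lambda)}\qquad(\lambda\text{ a line}),\tag{15}$$

$$\frac13\sum_{a\in\lambda}\omega_{a,s_a}\qquad(\lambda\text{ a line, and }\sigma(\lambda)\in s_a\subset\mathbf Z_q\text{ for each }a\in\lambda).\tag{16}$$

If all functionals (14) vanish at $z$, then $z$ lies in the cone of $a$ and $\pi_a(z)=0$, so $z=0$. Thus $\|\cdot\|_G$ is a norm. It depends only on $N$ and $t$.

The family (14) will confine each column to mixtures of codewords. The family (15) will exclude codewords that name a seen line, and (16) will produce errors on the unseen lines.

**Lemma 7** *Let $\mathcal U$ be a set of lines. Put $u_a=u_{a,\mathcal U(a)}$ and $z_\lambda=\sum_{a\in\lambda}u_a$. Then:*

*(i) $\|2u_a\|_G\le1$ for all $a$, and $\|z_\lambda\|_G\le1$ for $\lambda\notin\mathcal U$.*

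*(ii) $\|z_\lambda\|_G>t$ for $\lambda\in\mathcal U$.*

*(iii) Every functional $g$ in (14)–(16) satisfies $\sum_ag(u_a)^2\le r^2\|C_{\mathcal U}\|^2$.*

*(iv) Suppose vectors $v_a\in G$ satisfy $\|2v_a\|_G\le1$ for all $a$, and $\|\sum_{a\in\lambda}v_a\|_G\le1$ for $\lambda\notin\mathcal U$. Then $\sum_a\pi_a(v_a)\le rq$. If equality holds and $\sum_{a,\sigma}\rho_\sigma(v_a)\ge\sum_a|\mathcal U(a)|$, then $v_a=u_a$ for all $a$.*

**Proof**

**Ad (i):** On all these vectors, the terms containing $\eta$ are at most $\frac14$ in absolute value.

At $2u_a$, a functional (14) with the same index $a$ takes a value in $[\frac34,1]$, since $\psi(u_a)\le0$. With another index, its absolute value is at most $\frac14$. The functionals (15) and (16) are bounded in absolute value by $\frac2r+\frac14$ and $\frac23(1+\frac1r)$, respectively.

Now let $\lambda\notin\mathcal U$. At $z_\lambda$, the functionals (14) are bounded by $\frac34$. The functional (15) of $\lambda$ equals 1, by (13), and that of any other line is bounded by $\frac1r+\frac14$. A functional (16) gives one third of a sum of $r^2$ dot products of codewords. If it belongs to $\lambda$, no codeword meets itself, by (13). If it belongs to another line, at most one does. Its absolute value is thus at most $\frac23$.

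**Ad (ii):** By (13), we may take $s_a=\mathcal U(a)$ in (16). The value at $z_\lambda$ is then at least $(r-1)/3>t$.

**Ad (iii):** For (14) and (15), the Euclidean length of $(g(u_a))_{a\in A}$ is at most $\frac12+\frac14$, while $\|C_{\mathcal U}\|\ge1$. A functional (16) is the dot product with a vector of length at most $r/3$.

**Ad (iv):** Taking $\psi=0$ in (14) gives $\pi_a(v_a)\le1$, which is the first claim. If equality holds for all $a$, then (14) gives $\psi(v_a)\le0$ for all $\psi\in\Psi_a$. So $v_a$ is a convex combination of the $u_{a,s}$.

For $\lambda\notin\mathcal U$, (15) now gives $\sum_{a\in\lambda}\rho_{\sigma(\lambda)}(v_a)\le0$. All these terms are nonnegative, so they vanish. By (13), only sets $s\subset\mathcal U(a)$ carry weight in $v_a$. Hence $\sum_\sigma\rho_\sigma(v_a)\le|\mathcal U(a)|$, with equality only for $v_a=u_a$. ∎

**Proposition 8** *Let $N\ge N_0(t)$, and let $F$ be given by (6) with the norm just constructed. For all $\kappa\ge2080r^3$ and $\ell\ge d\ln d$, there is a distribution in $\mathcal P(F,\kappa)$, with the rank one target (7), for which*

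$$\mathbf E\,R^-_{MM}\ge c\min\{1,\,N^2\kappa/\ell\}.$$

*On the same distribution, HS-SVR has expected risk at most $\kappa/((t-1)\ell)$.*

**Proof** Again, the last statement is Proposition 1. We use $k=\lfloor\kappa/(2080r^3)\rfloor$ copies of the grid. Let $E_1$ have the orthonormal basis $e_{ia}$ ($1\le i\le k$, $a\in A$), and define inputs in its unit ball by

$$x_{ia}=\frac{2}{\sqrt r}\,e_{ia},\qquad x_{i\lambda}=\frac1{\sqrt r}\sum_{a\in\lambda}e_{ia}.$$

For $V:E_1\to G$, put $v_{ia}=Ve_{ia}/\sqrt r$ and

$$L_1(V)=\sum_{i,a}\pi_a(v_{ia}),\qquad L_2(V)=\sum_{i,a,\sigma}\rho_\sigma(v_{ia}).$$

**Choice of the functional.** Given sets of lines $\mathcal U_1,\dots,\mathcal U_k$, define $V^\circ e_{ia}=\sqrt r\,u_{a,\mathcal U_i(a)}$. Call $V$ *admissible* if $\|V\|^2\le\kappa$, and $\|Vx\|_G\le1$ at all $x_{ia}$ and at all $x_{i\lambda}$ with $\lambda\notin\mathcal U_i$. We claim that there is a $K>0$, independent of the $\mathcal U_i$, such that every admissible $V$ with

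$$KL_1(V)+L_2(V)\ge KL_1(V^\circ)+L_2(V^\circ)-1/K\tag{17}$$

satisfies $\|Vx_{i\lambda}\|_G>t$ whenever $\lambda\in\mathcal U_i$.

Suppose not. There are finitely many choices of the sets $\mathcal U_i$ and of the pair $(i,\lambda)$, so one choice admits counterexamples $V_K$ for a sequence $K\to\infty$. By compactness, we may assume that they converge to an admissible $V$.

Lemma 7(iv) gives $L_1(V_K)\le L_1(V^\circ)$. Hence (17) implies both $L_2(V_K)\ge L_2(V^\circ)-1/K$ and $L_1(V_K)\ge L_1(V^\circ)-O(1/K)$. In the limit, $L_1(V)=L_1(V^\circ)$ and $L_2(V)\ge L_2(V^\circ)$. By the proof of Lemma 7(iv), no copy contributes more to $L_2(V)$ than to $L_2(V^\circ)$. Each therefore contributes equally, and that lemma gives $V=V^\circ$. So $\|V^\circ x_{i\lambda}\|_G\le t$, contradicting Lemma 7(ii). This proves the claim.

**The distribution.** Apply Lemma 4 with $L=KL_1+L_2$ and $\gamma=1/K$. Give each of the $kq^2$ rare examples $(x_{i\lambda},0)$ mass $p=\min\{1/(2\ell),1/(2kq^2)\}$. Share the remaining mass equally among the steering examples and the $(x_{ia},0)$. There are $2n+krq\le d/8$ of these frequent examples, so each has mass at least $4/d$. The probability that one of them is unseen is at most $(d/8)\exp(-4\ell/d)\le\frac18$.

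**The risk.** Let $\mathcal U_i$ be the set of lines $\lambda$ for which $x_{i\lambda}$ is unseen. Its law is invariant under permutations of the lines. By Lemma 7(iii),

$$\|V^\circ\|^2=\max_g\sum_{i,a}g(V^\circ e_{ia})^2\le r^3\sum_i\|C_{\mathcal U_i}\|^2,$$

where $g$ ranges over (14)–(16). By Lemma 6(ii) and Markov's inequality, $\|V^\circ\|^2\le520r^3k\le\kappa/4$ with probability at least $\frac78$.

With probability at least $\frac34$, this bound holds and all frequent examples are seen. By Lemma 7(i), $V^\circ$ is then a valid competitor in Lemma 4. The block of every solution is thus admissible and satisfies (17). By the claim, every solution errs on every unseen rare example.

A given rare example is unseen with probability at least $\frac12$. With probability at least $\frac14$, it is therefore an error of all solutions. It follows that

$$\mathbf E\,R^-_{MM}\ge kq^2p/4=\tfrac18\min\{1,\,kq^2/\ell\},$$

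and $kq^2\ge cN^2\kappa$. ∎

This completes Table 1. Take $\kappa_0(t)=2080r^3$. Then $\kappa\ge\kappa_0(t)$ and $\ell\ge d\ln d$ imply all conditions on $\kappa$ and $\ell$ used above. The first two rows are Propositions 1 and 2, and the third combines Propositions 3(ii) and 5. For the last row, Proposition 3(i) is matched by the larger of the bounds in Propositions 5 and 8. If $N<N_0(t)$, Proposition 5 alone suffices.

## 7 Discussion

The $\varepsilon$-margin of Schölkopf et al. (1998), together with the number of outputs, determines the minimax rate in our setting for every output norm. As an objective it is less reliable. Replacing their Hilbert–Schmidt bound by the exact margin cannot improve the worst-case rate. It can worsen it by a factor of order $N+\ln(\ell/d)$, and by no more. On the targets (7), where HS-SVR has a dimension-free guarantee, the ratio of the risks is at least of order $N\ln(\ell/d)$ for Euclidean outputs. For the norm of section 6 it is at least of order $N^2$, once $\ell\ge\max\{N^2\kappa,\,d\ln d\}$.

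The loss depends on the norm. For the maximum norm on $\mathbf R^N$, the constraints (1) separate, as in their Example 11, and $\|W\|$ is the length of the longest row. HS-SVR minimizes the length of every row, so its solution also has maximal margin. For this norm, nothing is lost if ties are broken well.

Three limitations should be kept in mind. First, the lower bounds concern exact maximizers. The gain offered by the steering examples is tiny, and operators with nearly maximal margin can do well on the same data. Second, the norm of section 6 is built from exponentially many functionals. We do not know whether a familiar norm produces a worst-case loss that is polynomial in $N$. Third, we have treated only hard tubes without offset.

The lower bounds do extend to the soft objective $\frac12\|W\|^2+\frac C\ell\sum_i\max\{0,\|Wx_i-y_i\|_F-1\}$ when $C>\kappa\ell$. As in Proposition 1, the multipliers of the hard problem sum to at most $\kappa$, so both problems then have the same solutions. Smaller values of $C$ remain open, as does the version in which a parameter $\nu$ selects the tube radius. Multiclass classification is another natural case to study, since Fan et al. (2025) showed that spectral descent methods maximize a spectral norm margin there.
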